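# Online Customer Selection without Economies of Scale

Claude

*Autonomous unpublished manuscript*

A supplier answers orders as they arrive, without a forecast, and afterwards produces what it has promised at minimum cost. The known constant competitive ratios for this problem rely on economies of scale, and the algorithms that attain them can promise more than a capacitated plant can make. We remove this restriction for a single product with a common per-unit rejection cost and orders that may be accepted in part. Our deterministic rule rejects just enough of each order that the lost revenue equals the increase in the offline optimal cost. It is 6-competitive for *arbitrary nondecreasing* production costs at any number of plants and periods, provided that shipping costs at least the distance in some metric and that plants can transship forward in time at that distance. With piecewise linear convex costs it is 2-competitive on every network.

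We also obtain a ratio of 12 for indivisible unit orders in metric facility location with arbitrary nondecreasing facility costs, including hard capacities. A randomized version is 6-competitive for multi-echelon networks in the plane with arbitrary nondecreasing surcharges on arcs, provided that shipping costs at least the distance and that demand points can transship at that distance. Examples show that the assumptions of the main theorem cannot be dropped.

*Key words*: online optimization; customer selection; capacitated lot sizing; universal facility location

## 1. Introduction

A make-to-order supplier commits to customers before it knows its full order book. Elmachtoub and Levi (2016) formalized this situation as *online customer selection*. Orders arrive in a worst-case sequence and are answered immediately. The supplier pays for lost sales and for the cheapest way to serve the accepted orders. They proved that two re-optimization rules, Copycat and StablePair, have constant competitive ratios for submodular costs. Given a common per-unit rejection cost, they proved the same for lot sizing, joint replenishment, and facility location.

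All of these models have economies of scale and no hard limit on output, which is how their authors distinguish them from yield management. Many plants, however, combine setup costs with overtime premiums and finite capacity. These features pull in opposite directions. A setup cost calls for rejecting early orders and accepting later ones, while a capacity calls for the reverse. One capacitated plant and two customers suffice to make Copycat and StablePair infeasible (Example 1 in the Appendix).

We ask whether a forecast-free guarantee needs any assumption on the shape of the production costs. For a single product that can be moved between plants and sold in divisible orders at a common price, we show that monotonicity is enough.

### 1.1. Contributions

Our algorithm, *Holdback*, uses only the value of the offline problem. If an order raises this value by $\Delta$ and a lost unit costs $r$, then Holdback rejects $\Delta/r$ units of the order and accepts the rest.

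The main result is Theorem 3. Each plant may have its own nondecreasing cost function in each period, and the plants may feed a distribution network with capacitated arcs. We assume that arc costs are at least distances, and that plants can transship forward in time at a cost equal to distance. Then Holdback is 6-competitive. This covers lot sizing with time-varying setups and hard capacities, universal facility location, and their multi-plant, multi-period combination. To our knowledge, no constant ratio was known for online customer selection in any of these models. For piecewise linear convex costs the ratio is 2, and no distance assumption is needed (Theorem 2).

An example shows why capacities are difficult even when feasibility is not at issue. Place free plants of capacity one at the points $0,\epsilon,2\epsilon,\dots$ of a line, and let unit orders arrive at $0,0,\epsilon,2\epsilon,\dots$. Every order after the first has marginal cost $\epsilon$, given the earlier commitments. Accepting all of them nevertheless has unbounded cost, because one surplus unit is pushed ever farther along the line. The offline optimum rejects that unit and pays $r$. Holdback rejects small pieces of the orders that do the pushing, and these pieces add up to the missing unit.

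Theorem 1 shows that this repair succeeds in every network, however erratically the offline solution changes. The rejections in each region pay for that region's stand-alone shortage and shipping cost. By cutting the dual prices into layers of height $r$, we deduce that the accepted demand can be shipped cheaply.

We give three extensions.

- **Indivisible orders.** The ratio is 12 for unit orders in universal facility location. It is also 12 for arbitrary orders in the main model when production costs are subadditive and arcs are uncapacitated (Theorem 4).
- **Efficient selection.** In the main model, a $\lambda$-approximation for the offline problem gives the ratio $7+2\lambda$ (Theorem 5).
- **Nonconvex arc costs.** If arc costs are at least distances and demand points can transship at cost equal to distance, then every other arc may carry an arbitrary nondecreasing surcharge. The randomized ratio is 6 in the plane and logarithmic in general metrics (Theorem 6).

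We do not claim that these constants are optimal. The lower bound of 2 of Elmachtoub and Levi (2016, Theorem 5) persists for divisible orders, since any accepted quantity triggers the fixed cost. The best deterministic ratio for our main model therefore lies between 2 and 6.

### 1.2. Literature Review

The closest work is Elmachtoub and Levi (2016). Their ratios are 3 for lot sizing and joint replenishment and $1+\sqrt2$ for facility location, all without capacities. They obtain 4 for lot sizing with soft capacities, where unlimited batches may be ordered. Elmachtoub and Levi (2015) allow customer-specific rejection costs and derive polylogarithmic ratios from cost sharing mechanisms. For routing, Jaillet and Lu (2014) rule out a constant ratio in general metrics, and MacRury et al. (2027) recover one from independent samples.

Capacities and convex production costs have been studied with profit or welfare objectives by Ball and Queyranne (2009), Huang and Kim (2014), and Tan et al. (2023). These models have no setup costs. Blum et al. (2001) and Alon et al. (2009) minimize rejections under capacities, but may preempt accepted requests. In online facility location the facilities are also opened online, and the ratio is unbounded even without capacities (Fotakis 2008). Offline, Mahdian and Pál (2003) give a constant approximation for universal facility location.

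Several of our tools are borrowed. Holdback applies the break-even principle of ski rental (Karlin et al. 1988), and Lemma 1 is a divisible form of Lemma 1 of Elmachtoub and Levi (2016). Our stable quantities are a one-plant form of their stable pairs. Lemma 2 is the classical substitutes property of network flows (Topkis 1978, Granot and Veinott 1985), and Lemma 3(c) is the marginal-vector argument of Shapley (1971). Charging facility costs to disjoint balls follows Shmoys et al. (1997).

## 2. General Model

The supply chain is a finite directed network $(V,E)$ carrying one product. Arc $e$ has unit cost $c_e\ge0$ and capacity $u_e\in[0,\infty]$. Producing $s$ units at node $j$ costs $f_j(s)\in[0,\infty]$, where $f_j$ is nondecreasing and left-continuous and $f_j(0)=0$. Infinite values express hard capacities. A node that can produce a positive quantity at finite cost is a *plant*. We write $f(x)=\sum_j f_j(x_j)$ and $|w|=\sum_v w_v$.

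In the selection phase, customer $k$ requests $d_k$ units at node $v_k$. Knowing only the first $k$ orders, the supplier irrevocably rejects a quantity $z_k\in[0,d_k]$ at cost $rz_k$, where $r>0$. The number $N$ of customers is unknown. Let $w^X$ be the demand vector of a set $X$ of customers, let $w^k$ be that of the first $k$ customers, and let $w=w^N$. For $S\subseteq V$, the vector $w|_S$ agrees with $w$ on $S$ and is zero elsewhere.

A *plan* for a demand vector $w$ is a triple $(x,y,b)\ge0$ with $y\le u$ and
$$x+\partial y+b=w,$$
where $(\partial y)_v$ is the net inflow at $v$. Its cost is $f(x)+c\cdot y+r|b|$. Let $C^*(w)$ be the minimum cost of a plan, and let $P(w)$ be the minimum with $b=0$.

Path decomposition gives two facts. First, a plan for $w$ can be trimmed to a plan for any smaller demand vector without increasing any coordinate. Second, some optimal plan has $b\le w$, because a path supplied by $b$ can be replaced by a rejection at its endpoint. Thus $C^*(w)=\min_{0\le b\le w}\{P(w-b)+r|b|\}$ is the offline optimum.

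If $a$ is the accepted demand vector, the supplier pays $r\sum_kz_k+P(a)$. An algorithm is $\alpha$-competitive if this is at most $\alpha C^*(w)$ for every sequence. In particular, $a$ must be feasible.

For each $k$, fix an optimal plan for $w^k$ with production vector $x^k$ and rejections at most $w^k$. Denote the last plan by $(x^*,y^*,b^*)$, and put
$$F^*=f(x^*),\qquad T^*=c\cdot y^*,\qquad R^*=r|b^*|,\qquad \bar q_j=\max_k x^k_j .$$

The main theorem uses a pseudometric $D$ on $V$ with the following properties.

**Assumption 1.** *Every arc $e=(i,j)$ has $c_e\ge D(i,j)$.*

**Assumption 2.** *Each plant $j$ has a date $t_j$. Whenever $t_i\le t_j$, there is a path of uncapacitated arcs from plant $i$ to plant $j$ with unit cost $D(i,j)$.*

### 2.1. Model Applications

In *universal facility location*, $V$ is a metric space, all dates are equal, and every ordered pair of nodes is an uncapacitated arc of cost $D(i,j)$. Capacitated facility location is the case in which each $f_j$ is a fixed charge up to a capacity.

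In *capacitated lot sizing*, the nodes are periods, and the arc from $t$ to $t+1$ has holding cost $h_t$. For $s\le t$, take $D(s,t)=h_s+\dots+h_{t-1}$. There is no backlogging. The functions $f_t$ may combine setups, discounts, batches, overtime, and shutdowns.

In *multi-plant lot sizing*, the nodes are pairs of a location and a period, and $D$ is the sum of the shipping and holding distances above. One may attach any number of warehouses and lanes, with storage and shipping capacities, as long as Assumption 1 holds.

## 3. The Holdback Algorithm

Let $\Delta_k=C^*(w^k)-C^*(w^{k-1})$.

**Holdback Algorithm:** Reject $\Delta_k/r$ units of order $k$ and accept the remainder.

LEMMA 1. *Holdback is well defined, and its rejection cost equals $C^*(w)$.*

*Proof.* Trimming gives $\Delta_k\ge0$. Rejecting order $k$ entirely gives $\Delta_k\le rd_k$. The sum of the $\Delta_k$ telescopes. $\square$

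### 3.1. Marginal Costs with Fixed Supplies

For $s\in\mathbb R^V$, define
$$\phi(s)=\min\{c\cdot y+r|b| : \partial y+b\ge s,\ 0\le y\le u,\ b\ge0\},$$
and let $\phi_\infty(s)\in[0,\infty]$ be the same minimum with $b=0$. By trimming, $\phi(w-q)$ is the least shipping and rejection cost of a plan for $w$ with production at most $q$. Similarly, $\phi_\infty(a-q)$ is the least cost of shipping all of $a$ from supplies $q$. Since $f$ is nondecreasing,
$$C^*(w)=\min_{q\ge0}\{f(q)+\phi(w-q)\},\tag{1}$$
and the production vector of any optimal plan attains this minimum.

For a price vector $\pi$ and an arc $e=(i,j)$, write $\nabla_e\pi=\pi_j-\pi_i$. Let
$$H(\pi)=\sum_e u_e(\nabla_e\pi-c_e)^+,$$
with $\infty\cdot0=0$. Linear programming duality gives
$$\phi(s)=\max_{\pi\in[0,r]^V}\{\pi\cdot s-H(\pi)\},\qquad \phi_\infty(s)=\sup_{\pi\ge0}\{\pi\cdot s-H(\pi)\}.\tag{2}$$
Both functions are nondecreasing.

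LEMMA 2. *If $s\le s'$ and $\delta\ge0$, then $\phi(s+\delta)-\phi(s)\le\phi(s'+\delta)-\phi(s')$.*

*Proof.* Let $\pi$ and $\pi'$ attain $\phi(s+\delta)$ and $\phi(s')$ in (2). On each arc, the differences $\nabla_e(\pi\vee\pi')$ and $\nabla_e(\pi\wedge\pi')$ lie between $\nabla_e\pi$ and $\nabla_e\pi'$ and have the same sum. Convexity therefore gives $H(\pi\vee\pi')+H(\pi\wedge\pi')\le H(\pi)+H(\pi')$. Also,
$$(\pi\vee\pi')\cdot(s'+\delta)+(\pi\wedge\pi')\cdot s-\pi\cdot(s+\delta)-\pi'\cdot s'=(\pi'-\pi)^+\cdot\delta+(\pi-\pi')^+\cdot(s'-s)\ge0.$$
Use $\pi\vee\pi'$ in (2) for $s'+\delta$, and $\pi\wedge\pi'$ for $s$. $\square$

For a supply vector $q\ge0$, let
$$m_k(q)=\phi(w^k-q)-\phi(w^{k-1}-q).$$
The next lemma compares the changing offline solutions with one fixed supply vector.

LEMMA 3.
*(a) The quantity $m_k(q)$ lies in $[0,rd_k]$ and is nonincreasing in $q$.*
*(b) If $q\ge x^k$, then $m_k(q)\le\Delta_k$.*
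*(c) Every set $X$ of customers satisfies $\sum_{k\in X}m_k(q)\ge\phi(w^X-q)$, with equality when $X$ contains all customers.*

*Proof.* Part (a) follows from (2) and Lemma 2.

For (b), equation (1) gives $C^*(w^k)=f(x^k)+\phi(w^k-x^k)$ and $C^*(w^{k-1})\le f(x^k)+\phi(w^{k-1}-x^k)$. Hence $\Delta_k\ge m_k(x^k)\ge m_k(q)$.

For (c), let $X_k=X\cap\{1,\dots,k\}$. For $k\in X$, Lemma 2 gives $m_k(q)\ge\phi(w^{X_k}-q)-\phi(w^{X_{k-1}}-q)$, with equality when $X$ contains all customers. Sum over $X$ and use $\phi(-q)=0$. $\square$

### 3.2. Bounding Distribution Costs

THEOREM 1. *In any network, if an algorithm rejects $z_k\ge m_k(q)/r$ units of every order, then its accepted demand satisfies $\phi_\infty(a-q)\le\phi(w-q)$. In particular, Holdback satisfies*
$$\phi_\infty(a-\bar q)\le T^*+R^*.\tag{3}$$

*Proof.* Let $\zeta_v=\sum_{k:v_k=v}m_k(q)/r$. Then $a\le w-\zeta$. By Lemma 3(c), we have $r|\zeta|=\phi(w-q)$ and
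$$\phi(w|_S-q)\le r\sum_{v\in S}\zeta_v\qquad\text{for all }S\subseteq V.\tag{4}$$

Fix $\pi\ge0$ with $H(\pi)<\infty$. For $\ell=0,1,\dots$, define the layer and its support by
$$\pi^\ell=\min\{r,(\pi-\ell r)^+\},\qquad S_\ell=\{v:\pi_v>\ell r\}.$$
The layers sum to $\pi$. On each arc, no two of their differences have opposite signs. Since $c_e\ge0$, it follows that $\sum_\ell(\nabla_e\pi^\ell-c_e)^+\le(\nabla_e\pi-c_e)^+$. Thus $\sum_\ell H(\pi^\ell)\le H(\pi)$.

Each layer lies in $[0,r]^V$ and vanishes outside $S_\ell$. By (2) and (4),
$$\pi^\ell\cdot(w-q)-H(\pi^\ell)\le\phi(w|_{S_\ell}-q)\le r\sum_{v\in S_\ell}\zeta_v .$$
Node $v$ belongs to exactly $\lceil\pi_v/r\rceil$ of the sets $S_\ell$. Summing over $\ell$ gives
$$\pi\cdot(w-q)-H(\pi)\le\sum_v r\lceil\pi_v/r\rceil\zeta_v\le\pi\cdot\zeta+r|\zeta|.$$
Therefore $\pi\cdot(a-q)-H(\pi)\le r|\zeta|=\phi(w-q)$. Taking the supremum over $\pi$ proves the first claim.

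By Lemma 3(b), Holdback meets the hypothesis with $q=\bar q$. Finally, $\phi(w-\bar q)\le\phi(w-x^*)=T^*+R^*$. $\square$

Since $f(\bar q)$ is finite, Holdback never accepts an infeasible demand, although it never checks its earlier commitments.

## 4. Convex Cost Problems with Online Customer Selection

THEOREM 2. *If all production costs are piecewise linear and convex, possibly with capacities, then Holdback is 2-competitive on every network. Assumptions 1 and 2 are not needed.*

*Proof.* Replace production at each plant $j$ by a new node with free, unlimited production. Join this node to $j$ by one capacitated arc for each linear piece of $f_j$. This changes neither $P$ nor $C^*$, so it does not change the algorithm. In the new network $f(\bar q)=0$, and (3) gives $P(a)\le C^*(w)$. Add Lemma 1. $\square$

Parallel arcs likewise represent nondecreasing piecewise linear convex shipping and holding costs.

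## 5. General Production Costs with Online Customer Selection

Throughout this section, Assumptions 1 and 2 hold.

### 5.1. Bounding Production Costs

The vector $\bar q$ uses every plant that was ever part of the offline solution, so it may be very expensive. We will start from $x^*$ and expand only selected plants to their levels in $\bar q$.

Call a quantity $s$ *stable* for plant $j$ if $f_j(s)\le f_j(s')+r(s-s')$ for all $0\le s'\le s$. The production levels of an optimal plan are stable, since $x_j$ can be lowered and $b_j$ raised by the same amount. Hence each $\bar q_j$ is stable.

Let $B(j)=\{v:D(j,v)<r\}$. The next lemma says that a plant used in an optimal plan can be paid for locally by any other plan.

LEMMA 4. *Let $x$ be the production vector of an optimal plan for $w'$. Let $(x^\circ,y^\circ,b^\circ)$ be any plan for a demand $w^\circ$ with $w^\circ\ge w'$ on $B(j)$. Then*
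$$f_j(x_j)\le\sum_{v\in B(j)}\Big(f_v(x^\circ_v)+rb^\circ_v+2\sum_{e\text{ entering }v}c_ey^\circ_e\Big).$$

*Proof.* Set $q_j=x^\circ_j$. Set $q_v=\max\{x_v,x^\circ_v\}$ on the rest of $B(j)$, and $q_v=x_v$ elsewhere. Comparing $x$ with $q$ in (1) gives
$$f_j(x_j)\le\sum_{v\in B(j)}f_v(x^\circ_v)+\phi(w'-q)-\phi(w'-x).\tag{5}$$

Let $\pi$ attain $\phi(w'-q)$ in (2). Put $\pi'_v=\min\{\pi_v,D(j,v)\}$ and $\eta=\pi-\pi'$. Then $0\le\eta\le r$, and $\eta$ vanishes outside $B(j)$. Since $\pi'_j=0$ and $x\le q$ away from $j$, we have $\phi(w'-x)\ge\pi'\cdot(w'-q)-H(\pi')$. On $B(j)$, we also have $w'-q\le w^\circ-x^\circ=b^\circ+\partial y^\circ$. Consequently,
$$\phi(w'-q)-\phi(w'-x)\le\eta\cdot b^\circ+\sum_e y^\circ_e\nabla_e\eta+H(\pi')-H(\pi).\tag{6}$$

Consider an arc $e=(i,v)$. Assumption 1 gives $\nabla_e\pi'\le\max\{\nabla_e\pi,c_e\}$, so $(\nabla_e\pi'-c_e)^+\le(\nabla_e\pi-c_e)^+$. Replacing $u_e$ by $y^\circ_e\le u_e$ in $H(\pi')-H(\pi)$ can therefore only increase (6). The contribution of $e$ is then at most
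$$y^\circ_e\big(\min\{\nabla_e\pi,c_e\}-\min\{\nabla_e\pi',c_e\}\big).$$

*Case 1: $\eta_v=0$.* Then $\nabla_e\pi'\ge\nabla_e\pi$, and the contribution is nonpositive.

*Case 2: $\eta_v>0$.* Then $v\in B(j)$ and $\nabla_e\pi'\ge D(j,v)-D(j,i)\ge-c_e$. The contribution is at most $2c_ey^\circ_e$.

Substituting these bounds and $\eta\cdot b^\circ\le r\sum_{v\in B(j)}b^\circ_v$ into (5) and (6) completes the proof. $\square$

Call a set of plants *$\rho$-separated* if its pairwise distances are at least $\rho$.

LEMMA 5. *Let $0\le a\le w$ and $\rho>0$. Let $q\ge x^*$ consist of stable quantities, with $\phi_\infty(a-q)<\infty$. Then there is a $\rho$-separated set $I$ of plants such that*
$$P(a)\le F^*+T^*+\phi_\infty(a-q)+(1+\rho/r)R^*+\sum_{j\in I}f_j(q_j).$$

*Proof.* We first find a plan for $a$ whose production exceeds $x^*$ by at most $|b^*|$ units in total.

Let $a'=a\wedge(w-b^*)$, so that $|a-a'|\le|b^*|$. Trim $(x^*,y^*,0)$ to a plan $(x',y',0)$ for $a'$. Let $(x'',y'',0)$ be a plan for $a$ with $x''\le q$ and $c\cdot y''=\phi_\infty(a-q)$.

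Regard production as flow on arcs from a common source. The difference $(x''-x',y''-y')$ has a sign-consistent decomposition into cycles and simple paths from the source, and the paths carry $|a-a'|$ units in total. Add only these paths to $(x',y')$. The result is a plan $(x,y,0)$ for $a$ that lies coordinatewise between the two plans. Each path uses exactly one production arc. Therefore
$$x\le q,\qquad c\cdot y\le T^*+\phi_\infty(a-q),\qquad \sum_j(x_j-x^*_j)^+\le|b^*|.$$

We now relocate the excess production. Each plant produces $\min\{x_j,x^*_j\}$ itself. Process the plants with $x_j>x^*_j$ in order of date. Plant $j$ first obtains as much of its excess as possible from the unused capacity of previously expanded plants at distance less than $\rho$. If some excess remains, *expand* $j$ to capacity $q_j$ and produce the remainder there. This is possible because $x_j\le q_j$. By Assumption 2, the additional shipments are feasible and cost at most $\rho|b^*|$.

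Let $I$ be the set of expanded plants that end with unused capacity. A plant is expanded only after all previously expanded plants at distance less than $\rho$ are exhausted. Hence $I$ is $\rho$-separated. Each plant in $I$ costs at most $f_j(q_j)$.

An exhausted plant costs at most $f_j(x^*_j)+r(q_j-x^*_j)$, by stability. Over exhausted plants, the quantities $q_j-x^*_j$ sum to at most $|b^*|$. Every plant that is not expanded costs at most $f_j(x^*_j)$. Adding these costs proves the bound. $\square$

THEOREM 3. *Under Assumptions 1 and 2, Holdback is 6-competitive for arbitrary nondecreasing production costs. More precisely, its cost is at most $3F^*+5T^*+6R^*$.*

*Proof.* Apply Lemma 5 with $q=\bar q$ and $\rho=2r$. The balls $B(j)$ for $j\in I$ are disjoint. Each $\bar q_j$ equals $x^k_j$ for some $k$, and $w^k\le w$. Lemma 4, with the final optimal plan as the comparison plan, therefore gives
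$$\sum_{j\in I}f_j(\bar q_j)\le F^*+R^*+2T^*.$$
Thus every $0\le a\le w$ satisfies
$$P(a)\le2F^*+3T^*+4R^*+\phi_\infty(a-\bar q).\tag{7}$$
Substitute (3), and add the rejection cost $F^*+T^*+R^*$ from Lemma 1. $\square$

If transshipment in Assumption 2 costs at most $\kappa D(i,j)$ for some $\kappa\ge1$, only the term $\rho|b^*|$ changes. The ratio becomes $4+2\kappa$.

### 5.2. Including Indivisible Orders

Examples 2 and 4 show that partial acceptance is necessary in the full model. It can be avoided in two important cases.

THEOREM 4. *In each of the following settings, there is a deterministic 12-competitive algorithm that accepts or rejects every order in full.*

*(a) Assumptions 1 and 2 hold, arcs are uncapacitated, and each $f_j$ is subadditive.*

*(b) The problem is universal facility location, all orders have size one, and $f_j(s)=f_j(\lceil s\rceil)$ for all $j$ and $s$.*

*Proof.* For (a), accept an order if Holdback accepts at least half of it. The rejected and accepted quantities each at most double, and $P(2a)\le2P(a)$. Apply Theorem 3.

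For (b), integrality of network flows lets us choose every $x^k$, and hence $\bar q$, integral. The algorithm is as follows.

- If $\Delta_k\ge r/2$, reject $k$.
- Otherwise call $k$ *light*, and deposit a credit of $\Delta_k$ at $v_k$. If the total credit within distance $4r$ of $v_k$ is now at least $r/2$, reject $k$ and withdraw exactly $r/2$ of this credit, starting with the deposit of $k$. If not, accept $k$.

Each rejection consumes at least $r/2$ of $\sum_k\Delta_k$. The rejection cost is therefore at most $2C^*(w)$.

At the end, every closed ball of radius $2r$ holds less than $r/2$ in credit. To see this, consider the last customer in the ball whose deposit partly survives. That customer was accepted, and its test counted all the credit that finally remains in the ball.

Let $L$ be the set of light customers. Take an integral optimal assignment for $\phi(w^L-\bar q)$, and let $Z$ be its set of unserved customers. Let $\pi$ be optimal in (2). It is 1-Lipschitz, and complementary slackness gives three properties:

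1. $\pi_{v_k}=r$ for $k\in Z$.
2. $\pi_j=0$ if plant $j$ has unused supply.
3. $\pi_{v_k}=\pi_j+D(j,v_k)$ if plant $j$ serves $k$.

Fix a nonempty $Z'\subseteq Z$, and let $X$ be the set of light customers within distance $2r$ of $Z'$. Define
$$\psi_v=\Big(\min\Big\{\pi_v,\ \frac{\pi_v+r-D(v,Z')}{2}\Big\}\Big)^+.$$
This vector is 1-Lipschitz and lies in $[0,r]^V$. It equals $r$ on $Z'$. It vanishes at distance $2r$ or more from $Z'$, and at plants with unused supply. Property 3 and the triangle inequality give $\psi_{v_k}\ge\psi_j$ whenever $j$ serves $k$. By Lemma 3 and (2),
$$\sum_{k\in X}\Delta_k\ge\phi(w^X-\bar q)\ge\psi\cdot(w^X-\bar q)=\psi\cdot(w^L-\bar q)\ge r|Z'|.$$
Less than $r|Z'|/2$ of these deposits survives. Hence at least $|Z'|$ light customers withdrew from them. These customers were rejected, and they lie within distance $6r$ of $Z'$. By Hall's theorem, there is an injection $\sigma$ from $Z$ to the rejected light customers that moves each customer a distance of at most $6r$.

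For each accepted $k\in Z$, follow $k,\sigma(k),\sigma^2(k),\dots$ until the sequence leaves $Z$. Since $\sigma$ is injective and no accepted customer is in its image, these sequences are finite and disjoint. Each ends at a rejected customer who holds a unit in the assignment. Give that unit to $k$. By the triangle inequality,
$$\phi_\infty(a-\bar q)\le\phi(w^L-\bar q)-r|Z|+6r|Z|\le6\phi(w^L-\bar q)\le6(T^*+R^*).$$
Now (7) gives $P(a)\le2F^*+9T^*+10R^*\le10C^*(w)$. $\square$

### 5.3. Holdback Implementation

Computing $C^*$ is NP-hard in general, and differences of approximate values carry no useful guarantee. We use approximate values only to choose supplies. Suppose that an algorithm computes $\tilde C$ with $C^*\le\tilde C\le\lambda C^*$.

**LocalHoldback Algorithm:** For each plant $j$, let $q^k_j$ be the largest stable quantity $s\le|w^k|$ with $f_j(s)\le2\tilde C(w^k|_{B(j)})$. Reject $m_k(q^k)/r$ units of order $k$.

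Here $q^k$ is zero at nodes that are not plants, and the largest quantity exists by left-continuity. For explicitly given piecewise linear $f_j$, with jumps allowed, it is found by scanning the pieces. Each arrival then requires two minimum-cost flows and one evaluation of $\tilde C$ per plant.

THEOREM 5. *Under Assumptions 1 and 2, LocalHoldback is $(7+2\lambda)$-competitive.*

*Proof.* Apply Lemma 4 with $w'=w^k$ and an optimal plan for $w^k|_{B(j)}$. It gives $f_j(x^k_j)\le2C^*(w^k|_{B(j)})$, so $q^k\ge x^k$. By Lemma 3(b), the rejection cost is at most $C^*(w)$.

Let $q=\max_kq^k$, taken coordinatewise. Lemma 3(a) and Theorem 1 give $\phi_\infty(a-q)\le T^*+R^*$. Apply Lemma 5 with $\rho=4r$ to obtain
$$P(a)\le F^*+2T^*+6R^*+2\lambda\sum_{j\in I}C^*(w|_{B(j)}).$$

Decompose the final optimal plan into paths. Every path from a plant has unit cost at most $r$, since otherwise its demand would be rejected. The paths ending in $B(j)$, together with the rejections there, form a plan for $w|_{B(j)}$. By Assumption 1, this plan produces only at distance less than $2r$ from $j$. For distinct $j\in I$, these plans share no plants, paths, or rejections. The last sum is therefore at most $C^*(w)$. $\square$

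## 6. Multi-Echelon Problems with Online Customer Selection

We now allow nonconvex costs throughout the network. Sending $s$ units on arc $e$ costs $c_es+g_e(s)$, where $g_e$ satisfies the same conditions as $f_j$ and includes any capacity. Such arcs can represent processing stages, warehouses, or truckload charges. The definitions of $P$ and $C^*$ extend directly, as do trimming and Lemma 1. We keep Assumption 1 and replace Assumption 2 by the following.

**Assumption 3.** *Any two nodes $i,j$ at which demand can occur are joined in both directions by arcs with $c_e=D(i,j)$ and $g_e=0$.*

Call $D$ *$\beta$-decomposable* if there is a random partition of $V$ into cells of diameter at most $r$ that separates each pair $i,j$ with probability at most $\beta D(i,j)/r$. In the Euclidean plane, a randomly shifted square grid of side $r/\sqrt2$ gives $\beta=2$. Shortest-path metrics of planar graphs have $\beta=O(1)$ (Klein et al. 1993), and all metrics have $\beta=O(\log|V|)$ (Bartal 1996).

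THEOREM 6. *Suppose that Assumptions 1 and 3 hold and that $D$ is $\beta$-decomposable. Draw the partition, and run Holdback separately in the subnetwork induced by each cell. For every fixed sequence, the expected cost is at most $2(1+\beta)C^*(w)$. The same bound is attainable for indivisible unit orders if every $f_j(s)$ and $g_e(s)$ depends only on $\lceil s\rceil$.*

*Proof.* Let $C^*_Q$ be the final offline optimum in cell $Q$. In the global optimal plan, reject the demand of every path that uses an arc between cells. The expected added cost is at most $r\sum_ey^*_e\,\beta c_e/r$. Hence
$$\mathbb E\sum_QC^*_Q\le(1+\beta)C^*(w).$$

Fix a cell $Q$. Take an optimal plan within it that rejects $b\le w|_Q$ and delivers $s=w|_Q-b$. Holdback rejects $C^*_Q/r\ge|b|$ units in the cell, so it accepts at most $|s|$ units. The total shortfall $\sum_{v\in Q}(a_v-s_v)^+$ is at most $|b|$, and the surplus at the other demand nodes of the cell covers it. By Assumption 3, moving this surplus costs at most $r|b|$. The accepted demand of the cell can thus be served within it at cost at most $C^*_Q$. Including rejections, the cell costs at most $2C^*_Q$.

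For unit orders, reject an order exactly when it increases the integer part of its cell's current optimum divided by $r$. The cell then rejects $\lfloor C^*_Q/r\rfloor$ orders. The optimal plan can be chosen integral, so this number is still at least $|b|$, and the same argument applies. $\square$

We leave open whether the dependence on $\beta$ can be removed, and whether Theorem 4(b) extends to multi-plant lot sizing without backlogging.

## References

Alon, N., Y. Azar, S. Gutner. 2009. Admission control to minimize rejections and online set cover with repetitions. *ACM Trans. Algorithms* **6**(1).

Ball, M.O., M. Queyranne. 2009. Toward robust revenue management: Competitive analysis of online booking. *Oper. Res.* **57**(4) 950–963.

Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. FOCS*, 184–193.

Blum, A., A. Kalai, J. Kleinberg. 2001. Admission control to minimize rejections. *Proc. WADS*, 155–164.

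Elmachtoub, A.N., R. Levi. 2015. From cost sharing mechanisms to online selection problems. *Math. Oper. Res.* **40**(3) 542–557.

Elmachtoub, A.N., R. Levi. 2016. Supply chain management with online customer selection. *Oper. Res.* **64**(2) 458–473.

Fotakis, D. 2008. On the competitive ratio for online facility location. *Algorithmica* **50**(1) 1–57.

Granot, F., A.F. Veinott. 1985. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* **10**(3) 471–497.

Huang, Z., A. Kim. 2014. Welfare maximization with production costs: A primal dual approach. arXiv:1411.4384.

Jaillet, P., X. Lu. 2014. Online traveling salesman problems with rejection options. *Networks* **64**(2) 84–95.

Karlin, A.R., M.S. Manasse, L. Rudolph, D.D. Sleator. 1988. Competitive snoopy caching. *Algorithmica* **3** 79–119.

Klein, P., S.A. Plotkin, S. Rao. 1993. Excluded minors, network decomposition, and multicommodity flow. *Proc. STOC*, 682–690.

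MacRury, C., T. Miyake, A. Toriello. 2027. Single sample prophet inequalities for the prize-collecting traveling salesman. arXiv:2612.40366.

Mahdian, M., M. Pál. 2003. Universal facility location. *Proc. ESA*, 409–421.

Shapley, L.S. 1971. Cores of convex games. *Internat. J. Game Theory* **1** 11–26.

Shmoys, D.B., É. Tardos, K. Aardal. 1997. Approximation algorithms for facility location problems. *Proc. STOC*, 265–274.

Tan, X., S. Yu, R. Boutaba, A. Leon-Garcia. 2023. Threshold policies with tight guarantees for online selection with convex costs. arXiv:2310.06166.

Topkis, D.M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* **26**(2) 305–321.

## Appendix. Examples

**Example 1 (Copycat and StablePair with a capacity).** One plant can make one unit for free and no more. Unit orders arrive at distance $r/2$ and then at distance $0$. At each stage the unique offline optimum serves the newest order, so Copycat accepts both. StablePair accepts everything that Copycat accepts. Both algorithms are therefore infeasible. Holdback accepts half of each order. $\square$

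**Example 2 (Unequal rejection costs or indivisible sizes).** Use the same plant, with all demand at its location. A first unit order must be accepted in full, since the offline cost is zero. If a second unit order has rejection cost $Mr$, the algorithm pays $Mr$ and the optimum pays $r$.

Similarly, with a common rejection cost and capacity $M$, indivisible orders of sizes $1$ and $M$ force the ratio $M$. Both bounds also hold for randomized algorithms. $\square$

**Example 3 (Both distance assumptions are needed).** Take a complete binary tree of depth $n$, with free uncapacitated arcs from children to parents. Each leaf is an uncapacitated plant with fixed cost $K=r\sqrt n$. Any two leaves are joined in both directions by uncapacitated arcs of unit cost $2K$. Assumption 1 holds with $D=0$. Assumption 2 holds with distance $2K$ between distinct nodes.

We adapt the bisection adversary of Elmachtoub and Levi (2016, Example 9). Starting at the root, place a unit order at the left child of the current node. Move to the right child if the algorithm accepts at least half of the order, and to the left child otherwise.

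Suppose that there are $m$ moves to the right. The corresponding orders have disjoint subtrees, and each costs at least $K$ in setups or shipping. The algorithm pays at least $mK+(n-m)r/2$. Opening the final leaf and rejecting those $m$ orders costs $K+mr$. Every deterministic algorithm therefore has ratio at least $\sqrt n/2$, even with partial acceptance. $\square$

**Example 4 (Indivisible unit orders with capacitated arcs).** Take a complete $n$-ary tree of depth $n$. One free plant feeds each tree node through a free arc of capacity one. For each tree node $p$ and child $p'$, create a demand node with a free arc from $p$ and an arc of cost $\epsilon=r/\sqrt n$ from $p'$. There are no other arcs. Assumptions 1 and 2 hold with $D=0$, and Holdback is 2-competitive by Theorem 2.

Place a unit order at the root, which must be accepted. Starting with $p$ as the root, place unit orders at the demand nodes of successive children of $p$. When one is accepted, move to that child. Stop after $n$ such orders, and let $\ell$ be the number rejected.

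The order at the root forces each of the other accepted orders to use its child's supply. The algorithm therefore pays $(n-\ell)\epsilon+\ell r$. An offline plan rejects the order at the root, serves the other accepted orders from their parents, and serves the rejected orders from their children. It pays $r+\ell\epsilon$. Every deterministic algorithm for indivisible orders thus has ratio at least $\sqrt n-1$. $\square$
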